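# The Number of Linear Decision Rules Needed to Replace an Ensemble of Convex Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that two subsets of $R^n$ are separated by a vote of $N$ convex bodies, that each body depends on at most $d\ge2$ coordinates, and that the vote stays correct when the bodies are dilated by a factor of two. Then the sets are separated by a majority committee of $O(N^{2d/(d+1)})$ linear functions. Our main result is that for fixed $2\le d<n$ this order is necessary in the worst case, up to a power of $\log N$. For unrestricted bodies ($d=n\ge3$) the worst-case exponent lies between $2-2/n$ and $2-2/(n+1)$. Thus the linear bound in Mazurov's theorem on finite sets does not extend to such ensembles. The lower bound is obtained from a discrepancy inequality for integer combinations of half-spaces.

*Keywords:* committee decision rule, separation of infinite sets, minimal committee, geometric discrepancy.

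## INTRODUCTION

Affine functions $l_1,\dots,l_k$ on $R^n$ with weights $w_1,\dots,w_k>0$ define a voting classifier, which labels a point $x$ by the sign of

$$g(x)=\sum_{j=1}^k w_j\operatorname{sign} l_j(x). \tag{1.1}$$

**Definition 1.1** [1]. Let the weights be integers with sum $q$. The functions form a *committee with $q$ elements* separating $A$ and $B$ if the positive functions carry weight greater than $q/2$ at each point of $A$, and the negative functions do so at each point of $B$.

Every separating committee satisfies

$$g\ge1\ \text{ on } A,\qquad g\le-1\ \text{ on } B. \tag{1.2}$$

**Theorem 1.1** (Mazurov [1]). *Disjoint finite sets $A,B\subset R^n$ are separated by a committee with at most $|A\cup B|$ elements.*

Kobylkin and Khachai asked what remains of this theorem for infinite sets. They introduced committees with two voting thresholds $s>t$ and proved the following.

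**Theorem 1.2** [2]. *Disjoint closed sets $A,B\subset R^n$ are separated by a committee if $A$ is a convex body, or if $A$ is bounded and has finitely many limit points.*

Existence for every compact $A$ can also be deduced from uniform approximation by step functions [3]. If the sets are allowed to touch, even polyhedral sets may be inseparable [4]. These results concern the existence part of Theorem 1.1. We study its quantitative part, with convex bodies in place of points.

**Problem.** Suppose that $A$ and $B$ are separated, with room to spare, by a vote of $N$ convex bodies. How many elements does a separating committee need?

The closest earlier bounds are stated in terms of a different parameter, the margin $\gamma$ of the best mixture of half-spaces in $R^d$. Matoušek's discrepancy theorem [5] gives votes of size $O(\gamma^{-2d/(d+1)})$; see [6, 7] for its use in approximation by networks. Our upper bound is an application of this known method. Alon, Gonen, Hazan, and Moran [8] showed by counting that the exponent of $\gamma$ is optimal, even for real weights.

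Neither counting nor the margin method [9] gives an exponent greater than one in our problem. The bodies can be replaced by polytopes described by $O(N)$ real parameters in total, and the margin is always at least of order $1/N$. We show that the committee may nevertheless need almost $N^2$ elements.

Below, $(\cdot,\cdot)$ is the scalar product. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $d$ and may change from line to line.

## DEFINITION OF A SEPARATING CONVEX ENSEMBLE AND MAIN RESULTS

A *convex body* is a compact convex set with nonempty interior. For such a body $K$, let $\hat K$ be its image under dilation by two about its centroid. A *convex rule of order $d$* is a pair $(I,K)$, where $I$ is a nonempty set of at most $d$ coordinates and $K\subset R^I$ is a convex body. The rule *fires* at $x$ if $x_I\in K$. It *may fire* at $x$ if $x_I\in\hat K$.

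**Definition 2.1.** Let $0\le t<s\le N$ be integers. A list of $N$ convex rules, with repetitions allowed, is an *$(s,t,N)$-ensemble separating $A$ and $B$* if at least $s$ rules fire at each point of $A$ and at most $t$ rules may fire at each point of $B$.

This is the analogue for convex bodies of the $(s,t,q)$-committee of [2].

**Example.** A cover of $A$ by $N$ bodies whose dilates miss $B$ is a $(1,0,N)$-ensemble. Such a cover exists whenever $A$ is compact and $B$ is closed and disjoint from it, in particular under the assumptions of Theorem 1.2. For finite $A$ one can take $N=|A|$.

**Theorem 2.1.** *Let $2\le d\le n$. If $A$ and $B$ are separated by an ensemble of $N$ convex rules of order $d$, then they are separated by a committee with $q\le CN^{2d/(d+1)}$ elements. Moreover, each point of $A\cup B$ receives at least $(1/2+c/N)q$ correct votes in this committee.*

The main result is the converse.

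**Theorem 2.2.** *Let $2\le d<n$ and let $N$ be sufficiently large. There are compact sets $A,B\subset R^n$, separated by an ensemble of at most $N$ convex rules of order $d$, with the following property. If a function (1.1) of total weight $W=\sum w_j$ satisfies (1.2), then*

*(a) for integer weights, and hence for every separating committee,*

$$W\ge c\,\frac{N^{2d/(d+1)}}{\log^{2d+1}N};$$

*(b) for arbitrary positive real weights,*

$$kW\ge c\,\frac{N^{1+2d/(d+1)}}{\log^{4d+5}N}.$$

*The thresholds of the ensemble depend only on $d$, and its bodies are polytopes with at most $6d+4$ facets.*

Let $q_{n,d}(N)$ be the largest size of a minimal committee over all pairs separated by an ensemble of at most $N$ convex rules of order $d$.

**Corollary.** *For $2\le d<n$ and large $N$,*

$$c\,N^{2d/(d+1)}\log^{-(2d+1)}N\le q_{n,d}(N)\le C\,N^{2d/(d+1)}.$$

*For $d=n\ge3$ and large $N$,*

$$c\,N^{2-2/n}\log^{-(2n-1)}N\le q_{n,n}(N)\le C\,N^{2-2/(n+1)}.$$

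The last lower bound holds because rules of order $n-1$ also have order $n$. It remains true if all rules must be bounded bodies in $R^n$: the sets in Theorem 2.2 are compact, so each body can be multiplied by a large cube in the unused coordinates. In particular, two is the least exponent valid in all dimensions.

**Remark.** After rescaling its weights, the committee of Theorem 2.1 satisfies (1.2) with $W\le CN$. So part (b) is also sharp up to logarithms. It shows that real weights save at most a power of $\log N$ in the number of hyperplanes as long as the normalized margin $1/W$ stays of order $1/N$. It gives no bound on $k$ when $W$ is unrestricted.

## UPPER BOUND FOR THE NUMBER OF ELEMENTS

We first express a single body as a mixture of half-spaces by Radon inversion, as in [3].

**Lemma 3.1.** *For each convex body $K\subset R^e$, $1\le e\le d$, there is a measure $\nu\ge0$ of mass at most $C$ on the affine functions of $R^e$ such that $\nu\{l:l(x)=0\}=0$ for every $x$ and*

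$$\mathbf 1_K(x)\le\int\operatorname{sign}l(x)\,d\nu(l)\le\mathbf 1_{\hat K}(x).$$

**Proof.** The statement is affinely invariant. Put the centroid at the origin. Then $-K\subset eK$ [10]. Applying John's theorem [10] to $K\cap(-K)$, we may assume that $U\subset K\subset e^{3/2}U$, where $U$ is the unit ball.

Let $\varphi$ be the convolution of the indicator of $\frac32K$ with a fixed smooth probability density supported in $\frac12U$. Then $\mathbf 1_K\le\varphi\le\mathbf 1_{2K}$. The Fourier transform $\mathcal F\varphi$ and its gradient decay faster than any power, uniformly in $K$. Fourier inversion in polar coordinates gives

$$\varphi(x)=\int_{S^{e-1}}\psi_v((v,x))\,dv,\qquad \psi_v(\tau)=\frac1{2(2\pi)^e}\int_R|\xi|^{e-1}\mathcal F\varphi(\xi v)\exp(i\xi\tau)\,d\xi.$$

The functions $\psi_v$ are real and tend to zero at infinity. The function $\xi|\xi|^{e-1}\mathcal F\varphi(\xi v)$ and its derivative in $\xi$ are bounded in $L^2(R)$. By Plancherel's theorem, $\int(1+\tau^2)\psi_v'(\tau)^2d\tau\le C$, and hence $\int|\psi_v'|\le C$. Consequently,

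$$\varphi(x)=\frac12\int_{S^{e-1}}\int_R\psi_v'(\tau)\operatorname{sign}((v,x)-\tau)\,d\tau\,dv.$$

Take for $\nu$ the image of $\frac12|\psi_v'(\tau)|\,d\tau\,dv$ under the map that sends $(v,\tau)$ to the affine function $((v,\cdot)-\tau)\operatorname{sign}\psi_v'(\tau)$. ∎

**Theorem 3.1** (Matoušek [5]). *Let $d>1$. Suppose that a family of subsets of an $m$-point set has at most $C_0j^d$ traces on any $j\ge1$ points. Then the points can be colored by $\pm1$ so that the sum of colors in every member of the family is $O(m^{1/2-1/(2d)})$. The implied constant depends only on $C_0$ and $d$.*

We use the following standard consequence. Let $P$ be a probability measure on the affine functions of $R^d$ and let $m$ be a power of two. There is a list of $m$ affine functions whose empirical measure approximates both $P\{l(x)>0\}$ and $P\{l(x)<0\}$, for all $x$, with error at most

$$Cm^{-(d+1)/(2d)}. \tag{3.1}$$

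Indeed, any $j$ affine functions have $O(j^d)$ sign patterns. By uniform convergence [11], a sufficiently long sample has arbitrarily small error, and we take its length to be a power of two. To halve a list of length $m'$, apply Theorem 3.1 with the whole list added to the family, equalize the two color classes, and keep one of them. This adds an error $O(m'^{-(d+1)/(2d)})$. Halving down to length $m$ and summing the geometric series gives (3.1).

**Proof of Theorem 2.1.** Add the $N$ functions supplied by Lemma 3.1 and subtract $(s+t)/2$. The resulting function $F$ is at least $1/2$ on $A$ and at most $-1/2$ on $B$. The subtracted constant is represented by a mass at $l\equiv-1$.

Assign each summand to a $d$-element set $I$ containing the coordinates on which it depends. There are $b=\binom nd$ such sets, and

$$F(x)=\sum_I\int\operatorname{sign}l(x_I)\,d\nu_I(l).$$

By adding equal masses at $l\equiv1$ and $l\equiv-1$, we make all the $\nu_I$ have the same mass $V\le CN$. Under the average of the probability measures $\nu_I/V$, each point of $A\cup B$ gets a strictly correct sign with probability at least $1/2+1/(4bV)$.

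Choose a power of two $m\le CN^{2d/(d+1)}$ for which (3.1) is at most $1/(8bV)$. Replace each $\nu_I/V$ by a list of $m$ functions. Together these lists form the required committee. ∎

## AN INEQUALITY FOR SUMS OF SIGNS OF LINEAR FUNCTIONS

Let $S$ be the unit sphere of $R^{d+1}$, let $\sigma$ be its uniform probability measure, and let $\theta(p,p')$ be the angle between $p,p'\in S$. Consider

$$f(X)=\sum_{j=1}^kw_j\operatorname{sign}(p_j,X),\qquad p_j\in S,\quad w_j>0,\quad W=\sum_j w_j. \tag{4.1}$$

Write $\|f\|^2=\int f^2d\sigma$. With $f$ we associate the odd signed measure

$$\mu=\sum_jw_j(\delta_{p_j}-\delta_{-p_j}),\qquad\text{so that}\qquad f(X)=\frac12\int\operatorname{sign}(p,X)\,d\mu(p).$$

The next proof expresses $\|f\|^2$ through pairwise distances, following Alexander's approach to discrepancy [12]. It also uses Schoenberg's observation that powers of the scalar product are positive semidefinite kernels [13].

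**Lemma 4.1.** *For every $\lambda>0$,*

$$\iint e^{-\lambda\theta(p,p')}\,d\mu(p)\,d\mu(p')\le2\pi\lambda\|f\|^2.$$

**Proof.** The signs of $(p,X)$ and $(p',X)$ differ with probability $\theta(p,p')/\pi$. Since $\theta(p,p')=\pi/2-\arcsin(p,p')$, we get

$$2\pi\|f\|^2=\iint\arcsin(p,p')\,d\mu\,d\mu. \tag{4.2}$$

Write $\arcsin z=\sum b_mz^m$ and $e^{\lambda\arcsin z}=\sum a_mz^m$. The second function solves $(1-z^2)h''-zh'=\lambda^2h$, and the first solves the same equation with zero on the right. Hence $a_0=1$, $a_1=\lambda$, $b_0=0$, $b_1=1$, and

$$a_{m+2}=\frac{m^2+\lambda^2}{(m+1)(m+2)}a_m,\qquad b_{m+2}=\frac{m^2}{(m+1)(m+2)}b_m.$$

All coefficients are nonnegative, so both series converge absolutely on $[-1,1]$. For odd $m$, the product formula for the hyperbolic cosine gives

$$\frac{a_m}{b_m}=\lambda\prod_{1\le j<m,\ j\text{ odd}}\Big(1+\frac{\lambda^2}{j^2}\Big)\le\lambda\cosh\frac{\pi\lambda}2\le\lambda e^{\pi\lambda/2}.$$

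The moments $\kappa_m=\iint(p,p')^md\mu\,d\mu=|\int p^{\otimes m}d\mu|^2$ are nonnegative. They vanish for even $m$ because $\mu$ is odd. Therefore

$$\iint e^{-\lambda\theta}d\mu\,d\mu=e^{-\pi\lambda/2}\sum_{m\text{ odd}}a_m\kappa_m\le\lambda\sum_{m\text{ odd}}b_m\kappa_m,$$

and (4.2) completes the proof. ∎

We now integrate against $\mu$ along a sequence of random partitions, a device familiar from estimates of transportation distance [14].

**Lemma 4.2.** *Let $J$ be an integer with $2^J\ge2k$. There are partitions $\Pi_0,\dots,\Pi_J$ of the set $\{\pm p_j\}$ such that*

$$\sum_{i=0}^J2^{-i}\sum_{\Gamma\in\Pi_i}\mu(\Gamma)^2\le4\pi(J+1)\|f\|^2 \tag{4.3}$$

*and, for every $\Phi:S\to R$ with modulus of continuity $\omega$ in the metric $\theta$,*

$$\Big|\int\Phi\,d\mu\Big|\le\sum_{i=0}^J\omega(6J2^{-i})\sum_{\Gamma\in\Pi_i}|\mu(\Gamma)|+2W\omega(3J2^{-J}). \tag{4.4}$$

**Proof.** Take independent uniform points $X_1,X_2,\ldots\in S$ and an independent Poisson process $m(\lambda)$ of rate $\pi$. Put $p$ and $p'$ in one class of $\Pi_i$ if $(p,X_r)$ and $(p',X_r)$ have the same sign for all $r\le m(2^i)$. Each partition refines the preceding one.

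Two points share a class of $\Pi_i$ with probability $\exp(-2^i\theta(p,p'))$. Lemma 4.1 therefore gives

$$\mathbb E\sum_{\Gamma\in\Pi_i}\mu(\Gamma)^2\le2\pi\,2^i\|f\|^2.$$

By Markov's inequality, (4.3) holds with probability at least $1/2$. The probability that some class of some $\Pi_i$ has diameter greater than $3J2^{-i}$ is at most $2k^2(J+1)e^{-3J}<1/2$. Fix partitions that satisfy (4.3) and have no such class.

Let $\Pi_{-1}$ consist of one class. Its diameter is at most $\pi\le6J$. Choose a representative in every class, and let $\Phi_i(p)$ be the value of $\Phi$ at the representative of the class of $p$ in $\Pi_i$.

Since $\mu(S)=0$, we have $\int\Phi_{-1}d\mu=0$. The difference $\Phi_i-\Phi_{i-1}$ is constant on each class of $\Pi_i$ and is at most $\omega(6J2^{-i})$ in absolute value. Also $|\Phi-\Phi_J|\le\omega(3J2^{-J})$, and $\mu$ has total variation at most $2W$. Adding these estimates gives (4.4). ∎

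For integer weights, $|\mu(\Gamma)|\le\mu(\Gamma)^2$. This is the only place where integrality will be used. It allows the linear quantity (4.4) to be bounded by the quadratic quantity (4.3).

## A POLYHEDRAL COLORING WEAKLY CORRELATED WITH HALF-SPACES

From now on $M$ is a large integer and $Y=M^{4d}$. A *tile* is the intersection of $S$ with $2d+2$ open half-spaces whose boundaries pass through the origin. Put

$$\beta(r)=\min\{M^{1-d}r,\ M^{-d}\sqrt r\}.$$

**Lemma 5.1.** *The sphere can be partitioned, up to a null set, into at most $CM^{d+1}$ tiles, and there is an odd function $y$ equal to $1$ or $-1$ on each tile, such that the modulus of continuity of*

$$\Phi(p)=\int y(X)\operatorname{sign}(p,X)\,d\sigma(X)$$

*satisfies $\omega(r)\le C\beta(r)\log M$ for all $r\ge M^{-8d}$.*

**Proof.** Project $S$ radially onto the boundary of $[-1,1]^{d+1}$. We define $y$ on the $d+1$ faces where one coordinate equals $1$ and extend it by oddness. On such a face let $v\in[-1,1]^d$ denote the remaining coordinates. The density $\rho(v)$ of $\sigma$ is a constant multiple of $(1+|v|^2)^{-(d+1)/2}$.

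Divide each of these faces into cubes $Q$ of side $1/M$. On $Q$ set

$$y(v)=\operatorname{sign}\sin\pi\big(M^2(\xi_Q,v)+\tau_Q\big).$$

Here $\tau_Q$ is uniform on $[0,2]$, the vector $\xi_Q$ has a fixed smooth density supported in $1\le|\xi|\le2$, and all these variables are independent. Each cube splits into at most $CM$ stripes. A stripe is given by $2d+2$ linear inequalities, which define a tile after homogenization. Thus there are at most $CM^{d+1}$ tiles.

Fix $p,p'$ at an angle $\theta>0$. Then

$$\Phi(p)-\Phi(p')=\sum_QZ_Q,\qquad Z_Q=\int_Qy(v)h(v)\,dv,$$

where $h(v)=2\rho(v)[\operatorname{sign}(p,x)-\operatorname{sign}(p',x)]$ and $x$ is the point of the face with coordinates $v$. The variables $Z_Q$ are independent and have mean zero.

On each face, $h$ is supported in a slab $\Sigma$ of width $C\theta$. To see this, note that $h(v)\ne0$ implies $|(p,x)|\le\sqrt{d+1}\,\theta$. Write $(p,x)=\alpha+(\tilde p,v)$, where $\alpha^2+|\tilde p|^2=1$. If $|\tilde p|\ge1/(4\sqrt d)$, the claim follows at once. Otherwise $|(p,x)|\ge1/2$ on the face. Then either $h=0$, or $\theta\ge c$ and the whole face lies in a slab of width $C\theta$.

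*Size of a summand.* The volume of $Q\cap\Sigma$ is at most $CM^{1-d}\theta$, which bounds $|Z_Q|$ up to a constant. For a second bound, consider a chord of $Q$ parallel to $\xi_Q$. Along it, $h$ is bounded and has variation at most $C$, while $y$ has a primitive bounded by $M^{-2}$. Integration by parts bounds the integral over the chord by $CM^{-2}$. Hence

$$|Z_Q|\le CM^{1-d}\min\{\theta,M^{-2}\}\le C\beta(\theta). \tag{5.1}$$

*Sum of the variances.* For $v,v'\in Q$, the Fourier series of the square wave gives

$$\mathbb E\,y(v)y(v')=\frac8{\pi^2}\sum_{j\ge1,\ j\text{ odd}}j^{-2}\,\mathbb E\cos\big(\pi jM^2(\xi_Q,v-v')\big).$$

The density of $\xi_Q$ is smooth and compactly supported. So this expression is at most $C(1+M^2|v-v'|)^{-d-1}$ in absolute value. The integral of that bound over $v'\in R^d$ is at most $CM^{-2d}$. Its integral over any hyperplane is at most $CM^{2-2d}$, so its integral over $\Sigma$ is at most $C\theta M^{2-2d}$. Integrating also over the points $v$ of the face that lie in $\Sigma$, we get

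$$\sum_Q\mathbb EZ_Q^2\le C\theta\min\{\theta M^{2-2d},M^{-2d}\}=C\beta(\theta)^2. \tag{5.2}$$

By (5.1), (5.2), and Bernstein's inequality,

$$\mathbb P\{|\Phi(p)-\Phi(p')|>L\beta(\theta)\}\le2e^{-cL}\qquad(L\ge1).$$

Take an $M^{-9d}$-net of $S$ with $O(M^{9d^2})$ points, and let $L$ be a sufficiently large constant multiple of $\log M$. By the union bound, some choice of $y$ satisfies $|\Phi(p)-\Phi(p')|\le L\beta(\theta(p,p'))$ for all pairs in the net.

For any $y$ we have the trivial estimate $\omega(r)\le2r/\pi$. Passing to nearest points of the net gives, for $r\ge M^{-8d}$,

$$\omega(r)\le L\beta(3r)+2M^{-9d}\le C\beta(r)\log M.\qquad∎$$

Fix the function $y$ of Lemma 5.1.

**Lemma 5.2.** *Let $f$ have the form (4.1) with $k,W\le Y$. If the weights are integers, then*

$$\int fy\,d\sigma\le CM^{1-d}(\log M)^3\|f\|^2+C/M. \tag{5.3}$$

*For arbitrary positive weights,*

$$\int fy\,d\sigma\le CM^{-d}(\log M)^{5/2}\sqrt k\,\|f\|+C/M. \tag{5.4}$$

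**Proof.** We have $\int fy\,d\sigma=\frac12\int\Phi\,d\mu$. Apply Lemma 4.2 with $J=\lceil2\log_2Y\rceil$. By the trivial estimate of $\omega$, the last term of (4.4) is at most $CJ/Y\le C/M$. All the numbers $6J2^{-i}$ are at least $M^{-8d}$, so Lemma 5.1 applies to the other terms.

For integer weights, use $\beta(r)\le M^{1-d}r$ and $|\mu(\Gamma)|\le\mu(\Gamma)^2$. The sum in (4.4) is then at most

$$CM^{1-d}J\log M\sum_i2^{-i}\sum_{\Gamma\in\Pi_i}\mu(\Gamma)^2,$$

and (4.3) gives (5.3).

For real weights, use $\beta(r)\le M^{-d}\sqrt r$. There are at most $2k(J+1)$ pairs $(i,\Gamma)$. By the Cauchy–Schwarz inequality, the sum in (4.4) is at most

$$CM^{-d}\sqrt J\,\log M\,\Big(2k(J+1)\sum_i2^{-i}\sum_{\Gamma\in\Pi_i}\mu(\Gamma)^2\Big)^{1/2},$$

and (4.3) gives (5.4). ∎

**Remark.** If $f$ has the sign of $y$, then (5.3) bounds $\int|f|$ by a small multiple of $\int f^2$. So $|f|$ must be large somewhere. This does not show that $|f|$ is large at a typical point; indeed, half-space discrepancy can be far smaller in $L^1$ than in $L^2$ [15]. In the next section one additional coordinate is used to make the committee pay for the large values of $|f|$ many times over.

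## LOWER BOUND FOR THE NUMBER OF ELEMENTS

**Proof of Theorem 2.2.** It suffices to treat $n=d+1$. For larger $n$, set the remaining coordinates of $A$ and $B$ equal to zero and restrict (1.1) to that subspace. Write points as $(u,z)$ with $u\in R^d$ and $z\in R$.

Identify $u$ with the point $(1,u)/\sqrt{1+|u|^2}$ of the upper hemisphere of $S$. Let $\sigma_0$ be the probability measure on $R^d$ that corresponds to $2\sigma$. An even function on $S$ has the same integral with respect to $\sigma$ and $\sigma_0$. Every one-dimensional orthogonal projection of $\sigma_0$ is the standard Cauchy distribution. Hence a slab of width $\ell$ has measure at most $\ell$, and the complement of $[-L,L]^d$ has measure at most $d/L$.

Set

$$L=Y^3,\qquad\varepsilon=Y^{-4},\qquad\eta=Y^{-7},\qquad T=\lceil M^{d+1}\log^{2d+2}M\rceil,\qquad D=4^{2d+2}.$$

The argument has four stages.

STAGE 1. *Covering the tiles by bodies.* A tile that meets the upper hemisphere becomes an open polyhedron

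$$P=\{u:h_1(u)>0,\dots,h_r(u)>0\},\qquad r\le2d+2.$$

Here constant inequalities are dropped and the affine functions $h_j$ are normalized to have unit gradient. For nonnegative integers $m_1,\dots,m_r$ put $\alpha_j=\varepsilon(3/2)^{m_j}$ and

$$K=\{u\in[-L,L]^d:\ \alpha_j\le h_j(u)\le\tfrac32\alpha_j,\ j=1,\dots,r\}.$$

Keep the sets that have nonempty interior. They are polytopes with at most $6d+4$ facets. Each $h_j$ varies by at most $2L\sqrt d$ on the cube, so each $m_j$ takes $O(\log M)$ values. Over all tiles we obtain at most $CT$ bodies.

A point of $\hat K$ has the form $2u-u_0$ with $u,u_0\in K$. Therefore $\alpha_j/2\le h_j\le2\alpha_j$ on $\hat K$. This has two consequences. First, $\hat K\subset P$. Second, a point of $\hat K$ determines each $m_j$ up to four choices, so every point lies in at most $D$ of the dilates.

Let $G_+$ and $G_-$ be the unions of the bodies that come from tiles with $y=1$ and $y=-1$, respectively, and let $G=G_+\cup G_-$. Up to a null set, $G$ contains all points of the cube at distance at least $\varepsilon$ from all the hyperplanes $h_j=0$. Thus

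$$\sigma_0(R^d\setminus G)\le d/L+CM^{d+1}\varepsilon\le CY^{-3}. \tag{6.1}$$

STAGE 2. *The sets and the ensemble.* Define the compact sets

$$A=\bigcup_{i=1}^T\big(G_+\times\{i\}\big)\cup\big(G\times\{i+\eta\}\big),\qquad B=\bigcup_{i=1}^T\big(G_-\times\{i\}\big)\cup\big(G\times\{i-\eta\}\big).$$

So each of $T$ copies of the coloring lies between a sheet of class $A$ and a sheet of class $B$.

As rules on the coordinates $u$, take the bodies that form $G_+$. These serve all $T$ copies at once. As rules on the coordinate $z$, take for each $i$

- $D$ copies of the segment $[i-\eta/4,\ i+\eta/4]$;
- $D+1$ copies of the segment $[i+3\eta/4,\ i+5\eta/4]$.

At least $D+1$ rules fire at each point of $A$. At a point of $G_-\times\{i\}$, only the $D$ segments centered at $i$ may fire. At a point of $G\times\{i-\eta\}$, no segment and at most $D$ of the other rules may fire. Hence this is a separating ensemble with $s=D+1$ and $t=D$, and it has at most $C_1T$ rules for some constant $C_1$.

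STAGE 3. *A copy on which the vote is almost tied.* Let $g$ satisfy (1.1) and (1.2), and assume for now that $k,W\le Y$. We claim that there are an index $i$ and a set $\Omega\subset G$ such that $f(u)=g(u,i)$ satisfies

$$\sigma_0(R^d\setminus\Omega)\le CY^{-3},\qquad 1\le y(u)f(u)\le2W/T\quad(u\in\Omega). \tag{6.2}$$

If $l_j$ depends on $z$, its zero set is the graph $z=\zeta_j(u)$ of an affine function. Call such an index $j$ *flat* if $|\nabla\zeta_j|\le1/(8L\sqrt d)$, and *steep* otherwise.

For a flat index, $\zeta_j$ varies by at most $1/4$ on $[-L,L]^d$. So there is at most one integer $i$ such that $|\zeta_j(u)-i|\le\eta$ somewhere on the cube. If there is one, charge the weight $w_j$ to it. Choose $i\in\{1,\dots,T\}$ whose total charge is at most $W/T$.

For a steep index, the set $\{u:|\zeta_j(u)-i|\le\eta\}$ is a slab of width at most $16\sqrt d\,L\eta=CY^{-4}$. Remove all these slabs from $G$ and call the remainder $\Omega$. Since $k\le Y$, the first part of (6.2) follows from (6.1).

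For $u\in\Omega$, only functions charged to $i$ can have different signs at the three points $(u,i-\eta)$, $(u,i)$, and $(u,i+\eta)$. Thus

$$|g(u,i\pm\eta)-f(u)|\le2W/T.$$

Since $g(u,i+\eta)\ge1$ and $g(u,i-\eta)\le-1$, we get $|f(u)|\le2W/T$. The inequality $y(u)f(u)\ge1$ is (1.2) at the point $(u,i)$. This proves (6.2).

STAGE 4. *Comparison of the norms.* Drop the terms of $f$ that vanish identically. Then $f$ extends to $S$ as a function of the form (4.1), and both $fy$ and $f^2$ are even. Put $a=\int_\Omega|f|\,d\sigma_0$. By (6.2), we have $a\ge1/2$ and $W/T\ge1/2$ for large $M$. Outside $\Omega$ we use $|f|\le Y$. This gives

$$\int fy\,d\sigma\ge a-CY^{-2},\qquad\|f\|^2\le\frac{2W}Ta+\frac CY\le\frac{3W}Ta. \tag{6.3}$$

For integer weights, (5.3) and (6.3) imply, for large $M$,

$$\frac a2\le CM^{1-d}(\log M)^3\,\frac WT\,a.$$

Cancelling $a$, we obtain

$$W\ge cTM^{d-1}/\log^3M. \tag{6.4}$$

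For real weights, (5.4) and (6.3) imply

$$\frac{a^2}4\le CM^{-2d}(\log M)^5\,k\,\frac WT\,a.$$

Since $a\ge1/2$, we obtain

$$kW\ge cTM^{2d}/\log^5M. \tag{6.5}$$

We now remove the assumption $k,W\le Y$. Since $d\ge2$, the right-hand sides of (6.4) and (6.5) are less than $Y=M^{4d}$ for large $M$. We always have $k,W\ge1$, and $k\le W$ for integer weights. So both inequalities also hold when $k>Y$ or $W>Y$.

Finally, given a large $N$, choose the largest $M$ with $C_1T\le N$. Then $N\le CT$, and $\log M$ has the same order as $\log N$. Hence $M\ge cN^{1/(d+1)}/\log^2N$. Substituting this and $T\ge cN$ into (6.4) and (6.5) gives parts (a) and (b). ∎

## CONCLUSIONS

For fixed $2\le d<n$, replacing an ensemble of $N$ convex rules of order $d$, in the sense of Definition 2.1, requires a committee of $N^{2d/(d+1)}$ linear functions in the worst case, up to logarithmic factors. Already in $R^3$, an ensemble of $N$ polygons and segments can require about $N^{4/3}$ linear votes. The exponent tends to two as $d$ grows, although the hard sets are described by $O(N)$ linear inequalities and are separable with margin at least $c/N$.

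Three questions are left open. The first is the exact exponent for $d=n$: our bounds differ by a shift of the dimension by one, and they give nothing superlinear in the plane. The second is the worst-case size for covers ($s=1$, $t=0$), since our lower bound uses larger constant thresholds. The third is the number of distinct hyperplanes needed when the total weight is unrestricted.
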